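# How Much Dropout Does Mode Connectivity Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuditipudi et al. (2019) proved that two deep ReLU nets are joined by a low-loss path if each can spare half of its units. Nets are often trained with dropout rates well below one half. We determine, at every depth, exactly which layerwise rates of random dropout guarantee such a path. In the last hidden layer any positive rate is enough. In the first layer of a deeper net, the rates of the two solutions must sum to at least one. In every other hidden layer, both rates must be at least one half.

The failures are severe. There are two three-layer nets, with equal hidden widths, that fit their data at every dropout rate up to 49%, yet every path between them falls to nearly chance accuracy. With four layers, disconnection occurs even on linearly separable data.

## 1 Introduction

Independently trained deep nets can usually be joined by a path on which the loss stays low (Garipov et al., 2018; Draxler et al., 2018). Kuditipudi et al. (2019) traced this *mode connectivity* to robustness. If half of each layer can be switched off, the idle half can be rewired while the other half does the work.

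Is the fraction one half a fact about the landscape, or only about this path? The question matters already in their experiments, which use rate 0.2 on MNIST and rate 0.25 in the first three layers of VGG-11. There is also reason to expect that less would do. Their argument needs only a few good dropout patterns, while dropout training produces nets for which *most* patterns are good. Such a net has redundancy everywhere, and one might hope to rewire it a little at a time.

We settle the question. Suppose two $d$-layer nets are stable under random dropout at rates $p^A,p^B\in(0,1)$. The following conditions are necessary and sufficient for this to guarantee a low-loss path.

| Depth | Condition |
|---|---|
| $d=2$ | none |
| $d=3$ | $p^A+p^B\ge1$ |
| $d\ge4$ | $\min(p^A,p^B)\ge1/2$ |

The table is a special case of Theorem 1, which allows a different rate in each layer.

In Section 3 we prove sufficiency, by a short refinement of the known path construction. Our main contribution is necessity, which requires ruling out every path, including those with arbitrarily large weights.

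In Section 4 we give two nets that decode the label from different halves of the input. On any path between them, the first layer at some point retains almost no information about the label.

In Section 5 we find a second obstruction, which first appears at depth four. A net can tolerate the loss of a random 49% of its units and still be walled off from its own dropout subnetworks. No robustness of the other endpoint helps. The same construction shows that stability under simultaneous dropout in all layers does not imply connectivity, even at rate 99%.

These examples concern what stability implies. We do not claim that gradient descent finds them.

### 1.1 Related work

The closest work is Kuditipudi et al. (2019). Besides the half-width theorem, they allow smaller rates when the nets are noise stable and a narrow net of low loss exists. They also construct disconnected minima in two-layer nets, without asking those minima to tolerate dropout.

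Nguyen, Bréchet and Mondelli (2021) weaken the half-width hypothesis. They may remove fewer units, provided that a re-optimized subnetwork fits into the space freed above. Shevchenko and Mondelli (2020) prove dropout stability for SGD in mean-field regimes. These are sufficient conditions. We know of no earlier result that determines the rates needed.

Other work obtains connectivity from large width (Freeman and Bruna, 2017; Nguyen, 2021; Baturin, 2026), or studies paths with few segments (Ferbach et al., 2024; Lin et al., 2024). Lubana et al. (2023) use data with several predictive attributes to obstruct *linear* paths. Our data also have two such attributes.

Several of our tools are borrowed. The variance identity behind Lemma 1 is standard for dropout (Srivastava et al., 2014). Lemma 3 uses the method of second-order Poincaré inequalities (Chatterjee, 2009). Lemma 4 is a version of soft covering (Wyner, 1975; Han and Verdú, 1993). Lemma 5 is in the spirit of the sets with prescribed projections of Falconer (1986).

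## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and TV for total variation distance. The matrix $D_S$ is the diagonal projection onto the coordinates in $S$.

**Neural network.** We use the model of Kuditipudi et al. A net $\theta=(A_1,\dots,A_d)$ computes
$$f_\theta(x)=A_d\,\phi(A_{d-1}\cdots\phi(A_1x)),$$
where $\phi$ is the ReLU. There are no biases. Hidden layer $i\in[d-1]$ has $h_i$ units. A unit is *live* if it has a nonzero outgoing weight.

The loss is $L(f)=\mathbb E\,l(y,f(x))$, with $l$ convex and $\beta$-Lipschitz in its second argument. For labels $\pm1$, the *error* of $f$ is $\Pr[yf(x)\le0]$.

**Dropout.** Let $p\in[0,1)^{d-1}$. The random function $f_\theta^p$ is obtained by multiplying the output of each unit of layer $i$ by an independent factor, equal to $0$ with probability $p_i$ and to $1/(1-p_i)$ otherwise. For $J\subseteq[d-1]$, the vector $p|_J$ agrees with $p$ on $J$ and is zero elsewhere. We say that $\theta$ **$\epsilon$-fits at rates $p$** if $\mathbb E(f^p_\theta(x)-y)^2\le\epsilon^2$. Expectations are over both the data and the dropout.

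**Mode connectivity.** Two nets are **$\eta$-connected** if they are joined by a continuous path on which the loss exceeds the larger endpoint loss by at most $\eta$.

## 3 Connectivity under random dropout

Dropout stability in the sense of Kuditipudi et al. asks, for each $i$, for one good pattern on the layers from $i$ upward. Its analogue for random dropout is as follows.

**Definition 1.** A net $\theta$ is **$(p,\epsilon)$-stable** if $\mathbb E\|f_\theta^{p|_J}(x)-f_\theta(x)\|^2\le\epsilon^2$ for every $J$ of the form $\{i,\dots,d-1\}$.

**Definition 2.** Rates $p^A,p^B\in(0,1)^{d-1}$ **force connectivity** if for every $\eta>0$ there is $\epsilon>0$ with the following property. For all widths, data distributions and convex 1-Lipschitz losses, every $(p^A,\epsilon)$-stable net is $\eta$-connected to every $(p^B,\epsilon)$-stable net.

**Theorem 1.** *For $d=2$, all positive rates force connectivity. For $d\ge3$, positive rates force connectivity if and only if*
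$$p_1^A+p_1^B\ge1\qquad\text{and}\qquad \min(p_j^A,p_j^B)\ge\tfrac12\quad\text{for all }2\le j\le d-2.\tag{1}$$

Sufficiency holds in the following quantitative form.

**Theorem 2.** *Suppose that $d=2$ or that (1) holds. Let $\theta^A$ be $(p^A,\epsilon)$-stable and $\theta^B$ be $(p^B,\epsilon)$-stable, and let $p_*=\min(p^A_{d-1},p^B_{d-1})>0$. Then the two nets are $2^{d-1}\beta\epsilon/\sqrt{p_*}$-connected by a piecewise linear path.*

The proof has two steps. First, the rate in the last hidden layer can be raised.

**Lemma 1.** *A $(p,\epsilon)$-stable net is $(p',\epsilon/\sqrt{p_{d-1}})$-stable, where $p'$ is $p$ with its last entry replaced by $1/2$.*

Second, we can switch between two nets that fit side by side. This is the mechanism of Kuditipudi et al., stated with unequal shares as in Nguyen, Bréchet and Mondelli (2021).

**Lemma 2.** *Suppose $\theta$ and $\theta'$ share their first $i$ matrices, where $0\le i<d$. Suppose that in each hidden layer $j>i$ their numbers of live units sum to at most $h_j$. Then they are joined by a piecewise linear path on which the net always computes a convex combination of $f_\theta$ and $f_{\theta'}$.*

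We prune each net from the top down and then switch between the two pruned nets. A middle layer must hold two versions of the *same* net while the layer below it is pruned. The first layer only has to hold one version of *each* net. This accounts for the two conditions in (1). The proofs are in Appendix A.

## 4 Disconnected modes in nets of equal width

We now show that the first condition in (1) is necessary.

**Theorem 3.** *Let $d\ge3$, $p_1^A+p_1^B<1$ and $\epsilon>0$. For every sufficiently large $h$ there are a finite dataset with labels $\pm1$ and nets $\theta^A,\theta^B$, with all hidden widths equal to $h$, such that:*

1. *$\theta^A$ $\epsilon$-fits at all rates $0\le p\le p^A$, and $\theta^B$ $\epsilon$-fits at all rates $0\le p\le p^B$;*
2. *every continuous path between them contains a net with error at least $1/2-\epsilon$.*

The input has two parts, $u,v\in\mathbb R^n$, with $n\approx h$. Each carries a faint codeword that determines the label. Decoding requires nearly a fraction $1-p_1^A$ of the coordinates of $u$, or nearly a fraction $1-p_1^B$ of those of $v$. The first layer cannot meet both requirements at once.

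We plant a signal as follows. Let $g:\mathbb R\to\mathbb R$ be smooth, with $g,g',g''$ bounded, and with mean zero and variance one under the standard Gaussian. Let $\hat g_r$ be its coefficients in the orthonormal Hermite basis. For a vector $\alpha$, let $\rho_\alpha$ be the probability density, relative to the standard Gaussian, proportional to $\exp\sum_l\alpha_lg(x_l)$.

Fix $\lambda\in(0,1)$. In the next two lemmas $x$ is standard Gaussian, and $o(1)$ refers to $n\to\infty$, uniformly in $\alpha$, $P$ and $T$.

The first lemma says that mixing coordinates is useless when $g$ has little low-degree weight. Only coordinates that lie close to the observed subspace matter.

**Lemma 3.** *Suppose $\sum_{r\ge1}\hat g_r^2\lambda^{r-1}\le\eta^2$. Let $P$ be an orthogonal projection on $\mathbb R^{2n}$, and let $T=\{l:P_{ll}>\lambda\}$. If $\|\alpha\|_\infty\le\sigma/\sqrt n$, then*
$$\mathbb E\big(\mathbb E[\rho_\alpha-\rho_{D_T\alpha}\mid Px]\big)^2\le4\sigma^2e^{2\sigma^2}\eta+o(1).$$

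For the codewords, let $4^m$ divide $n$. Let $c_1,\dots,c_{2m}\in\{\pm1\}^n$ be the rows of a matrix in which every sign vector occurs equally often as a column. The $c_a$ have zero sum and are orthogonal. The products $c_a\circ c_b$ with $a<b$ are also orthogonal.

The second lemma says that too few coordinates reveal almost nothing.

**Lemma 4.** *Fix $q\in(0,1]$ and let $\sigma^2=2\log m/(\lambda^3q)$. Let $T\subseteq[n]$ have size at most $\lambda^4qn$. The average $\bar\rho$ of $\rho_{\sigma D_Tc_a/\sqrt n}$ over any $m$ of the codewords satisfies*
$$\mathbb E|\bar\rho-1|\le\delta_m+o(1),$$
*where $\delta_m\to0$ as $m\to\infty$ and $\delta_m$ does not depend on $g$.*

We will take $g$ close to a ReLU with a high threshold, so that a single unit extracts almost all the signal in a coordinate. The proofs are in Appendix B.

## 5 Disconnected modes behind a middle layer

Theorem 3 leaves open whether a very robust net can compensate for a less robust partner. In a middle layer it cannot.

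**Theorem 4.** *Let $2\le j\le d-2$, let $p^A,p^B\in(0,1)^{d-1}$, and let $\epsilon>0$. There are widths, a finite linearly separable dataset with labels $\pm1$, and nets $\theta^A,\theta^B$ such that:*

1. *$\theta^B$ $\epsilon$-fits at $p^B|_J$ for every $J$;*
2. *$\theta^A$ $\epsilon$-fits at $p^A|_J$ whenever $J$ is empty or $\min J\ne j$, and for every $J$ if $p_j^A<1/2$;*
3. *every continuous path from $\theta^A$ to $\theta^B$ contains a net with error at least $1/40$. So does every path from $\theta^A$ to a net with a non-live hidden unit below layer $j$.*

Dropout below layer $j$ changes the linear functions of the input that layer $j$ carries. We choose the data so that the original functions determine the label, and so do the altered ones, but the two families do not fit into layer $j$ together. The following lemma makes the label unreadable in between. Put $\psi(z)=\|z\|^2/\|z\|_1^2$.

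**Lemma 5.** *Let $\mu_+,\mu_-$ be probability measures with densities on a bounded open set $\Omega$. Let $R_1,\dots,R_r$ be matrices of rank at least two, with $R_ax$ entrywise nonnegative and nonzero for all $x\in\overline\Omega$. Call a linear map $H$ **$\kappa$-blind** if for each $a$ there is a unit vector $e\in\ker H$ with $\|R_ae\|\ge\kappa$.*

*For all $\kappa,\eta>0$ there are numbers $K_a$ and probability measures $\nu_y\ll\mu_y$, for $y=\pm1$, such that:*

1. *$y\cos(K_a\psi(R_ax))\ge1/2$ for every $a$, $\nu_y$-almost surely;*
2. *for every $\kappa$-blind $H$, the laws of $Hx$ under $\nu_y$ and $\mu_y$ are within $\eta$ in TV.*

The remaining work is to show that the lower layers cannot move around the obstruction. This is done in Appendix C. The construction uses very unequal widths, and it uses the absence of biases.

**Proof of Theorem 1.** Sufficiency is Theorem 2. If (1) fails, apply Theorem 3 or Theorem 4, exchanging $A$ and $B$ if needed, and take $l(y,\hat y)=|y-\hat y|$. By the triangle inequality, both nets are stable at their respective rates with tolerance $2\epsilon$. Both have loss at most $\epsilon$. For all small $\epsilon$, every path between them reaches loss $1/40$. ∎

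**Remark 1.** Kuditipudi et al. describe their hypothesis informally as the existence of one good dropout pattern, while their definition asks for one pattern per starting layer. The difference is essential. Take $j=2$ and all rates equal to $0.99$ in Theorem 4. Both nets fit under simultaneous dropout in all layers, so each has a subnetwork of at most half its width with mean squared error $O_d(\epsilon^2)$. They are nevertheless disconnected.

## A Proofs for connectivity under random dropout

**Proof of Lemma 1.** Fix $J$. Let $z$ be the output of the last hidden layer after dropout in the earlier layers of $J$, but before its own dropout. Conditioning on $x$ and $z$ gives
$$\mathbb E\|f^{p|_J}_\theta(x)-f_\theta(x)\|^2=\mathbb E\|A_dz-f_\theta(x)\|^2+\frac{p_{d-1}}{1-p_{d-1}}\,\mathbb E\sum_lz_l^2\|[A_d]_l\|^2,$$
where $[A_d]_l$ is column $l$ of $A_d$. Replacing $p_{d-1}$ by $1/2$ multiplies the right side by at most $\max\{1,(1-p_{d-1})/p_{d-1}\}\le1/p_{d-1}$. ∎

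**Proof of Lemma 2.** Suppose a unit $s$ in a layer $j>i$ is live in both nets. Then some unit $s'$ of that layer is live in neither. In $\theta$, move the incoming weights of $s'$ to those of $s$, and then transfer the outgoing weights of $s$ linearly to $s'$. The function is unchanged, and no unit other than $s'$ becomes live. Repeating this makes the two live sets disjoint in every layer $j>i$.

Fix these live sets. In each net, move the incoming weights of all other units in these layers to zero. This also preserves the functions. Call the resulting matrices $A_j$ and $A_j'$.

Now move $A_j$ to $A_j+A_j'$ for all $i<j<d$. The live units of $\theta$ keep their values, so the output is unchanged. The hidden layers now contain both nets. Moving $A_d$ to $A_d'$ interpolates between the two functions. Finally, remove the summands $A_j$ and undo the changes made to $\theta'$. ∎

**Proof of Theorem 2.** By Lemma 1, we may assume that both last rates are $1/2$ and that the tolerance is $\epsilon'=\epsilon/\sqrt{p_*}$. Now all rates in layers $j\ge2$ are at least $1/2$, and $p_1^A+p_1^B\ge1$. This includes the case $d=2$.

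Dropout in a layer $j\ge2$ keeps at most $h_j/2$ units with probability at least $1/2$. So for each $i\ge2$ and each net $\theta\in\{\theta^A,\theta^B\}$, some outcome $\theta_i$ of dropout in layers $i,\dots,d-1$ keeps at most half of each of these layers and satisfies
$$\mathbb E\|f_{\theta_i}(x)-f_\theta(x)\|^2\le2^{d-2}\epsilon'^2.$$

For $i=1$, apply dropout to all layers of the two nets independently. Let $k^A,k^B$ count the units kept in the first layer. Since $h_1-k^B$ stochastically dominates $k^A$, we have $k^A+k^B\le h_1$ with probability at least $1/2$. With probability at least $2^{-(2d-3)}$, both nets also keep at most half of every later layer. The two mean squared deviations have expected sum at most $2\epsilon'^2$. Hence some outcome $(\theta_1^A,\theta_1^B)$ in this event makes both at most $2^{2d-2}\epsilon'^2$.

Each chosen net therefore has loss within $2^{d-1}\beta\epsilon'$ of its original. Put $\theta_d=\theta$. Lemma 2 applies to $\theta_{i+1}$ and $\theta_i$, which share their first $i$ matrices. It also applies to $\theta_1^A$ and $\theta_1^B$, with $i=0$. Concatenate these paths and use convexity of the loss. ∎

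## B Proofs for nets of equal width

**Proof of Lemma 3.** Let $x,x'$ be jointly Gaussian standard vectors with cross-covariance $tP$, where $0\le t\le1$. Let $\|\alpha\|_\infty,\|\alpha'\|_\infty\le\sigma/\sqrt n$, so that both vectors have squared norm at most $2\sigma^2$. Applying $g$ entrywise, define
$$F(t)=\mathbb E\,\rho_\alpha(x)\rho_{\alpha'}(x'),\qquad C(t)=\mathbb E\,(\alpha^\top g(x))(\alpha'^\top g(x')),$$
$$Q=(\alpha\circ g'(x))^\top P\,(\alpha'\circ g'(x')).$$
Gaussian interpolation (Appendix D) gives $F'=\mathbb E[\rho_\alpha(x)\rho_{\alpha'}(x')Q]$ and $C'=\mathbb EQ$.

We have
$$\|\nabla_xQ\|\le\|\alpha\|_\infty\|g''\|_\infty\|\alpha'\|\,\|g'\|_\infty=O(n^{-1/2}),$$
and likewise for $x'$. The Poincaré inequality gives $\operatorname{Var}Q=O(1/n)$. Also $\mathbb E\rho_\alpha^4=O(1)$, by Hoeffding's lemma and because the normalizing constant is at least one.

By Cauchy–Schwarz, $F'=C'F+O(n^{-1/2})$. Since $F(0)=1$, $C(0)=0$ and $|C|\le2\sigma^2$, integration yields
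$$F(1)=\exp(\alpha^\top\Gamma\alpha')+o(1),\qquad\Gamma=\sum_{r\ge1}\hat g_r^2P^{\circ r}.\tag{2}$$
At $t=1$ the vectors $x,x'$ have the same projection $Px$ and are conditionally independent given it. Thus $F(1)$ is the $L^2$ inner product of $\mathbb E[\rho_\alpha\mid Px]$ and $\mathbb E[\rho_{\alpha'}\mid Px]$.

By Schur's inequality, $0\preceq\Gamma\preceq I$, and the restriction of $\Gamma$ to the complement of $T$ has norm at most $\sum_r\hat g_r^2\lambda^{r-1}\le\eta^2$. Cauchy–Schwarz for $\Gamma$ now gives
$$|(\alpha-D_T\alpha)^\top\Gamma\alpha'|\le2\sigma^2\eta\qquad\text{for }\alpha'\in\{\alpha,D_T\alpha\}.$$
Expand the square in the lemma and apply (2). Up to $o(1)$, we get two differences of exponentials, each at most $2\sigma^2\eta\,e^{2\sigma^2}$. ∎

**Proof of Lemma 4.** Write $\rho_a$ for the density of codeword $a$. The logarithmic moment generating function of $g$ is analytic and equals $s^2/2+O(s^3)$ near zero. Hence, under the law $\rho_a$, the variable $\log\rho_a$ has mean
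$$\frac{\sigma^2|T|}{2n}+o(1)\le\lambda\log m+o(1)$$
and variance at most $\sigma^2+o(1)$.

Let $M=m^{(1+\lambda)/2}$ and $\tilde\rho_a=\rho_a\mathbf 1[\rho_a\le M]$. Chebyshev's inequality gives $\mathbb E\tilde\rho_a\ge1-O(1/\log m)-o(1)$, with a constant depending only on $\lambda$ and $q$.

The same expansion gives
$$\mathbb E\rho_a\rho_b=e^{\sigma^2s_{ab}}+o(1),\qquad s_{ab}=\frac1n\sum_{l\in T}c_{al}c_{bl}.$$
By Bessel's inequality, $\sum_{a<b}s_{ab}^2\le1$. So at most $3m$ ordered pairs have $a=b$ or $|s_{ab}|>m^{-1/2}$. For these pairs we use $\mathbb E\tilde\rho_a\tilde\rho_b\le M$. The average $\tilde\rho$ of the $\tilde\rho_a$ therefore satisfies
$$\mathbb E\tilde\rho^2\le3M/m+e^{\sigma^2/\sqrt m}+o(1).$$
The sum of the first two terms tends to one as $m\to\infty$. The lemma follows from
$$\mathbb E|\bar\rho-1|\le(1-\mathbb E\tilde\rho)+(\mathbb E\tilde\rho^2-2\mathbb E\tilde\rho+1)^{1/2}.\qquad∎$$

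**Proof of Theorem 3.** Put $q_A=1-p_1^A$ and $q_B=1-p_1^B$. Choose $\lambda<1$ with $\lambda^5(q_A+q_B)>1$. We will take $m$, then a threshold $\tau$, and then $h$ sufficiently large. Let $n$ be the largest multiple of $4^m$ below $h-\sqrt h$. Set $\sigma_A^2=2\log m/(\lambda^3q_A)$, and define $\sigma_B$ likewise.

*The data.* Let $G$ be $\phi(\cdot-\tau)$, scaled to have Gaussian $L^2$ norm one. The Gaussian measure of its support tends to zero as $\tau\to\infty$. Hence so does each of its Hermite coefficients, including its mean. We can therefore choose $g$ as in Section 4 with $\|g-G\|_{L^2}\to0$. For large $\tau$ we have $\langle G,g\rangle\ge\lambda^{1/4}$, and the number $\eta$ in Lemma 3 is as small as we like.

Give $m$ codewords the label $y_a=1$ and the others $y_a=-1$. Draw $y$ uniformly, and then two independent uniform indices $a^*,b^*$ with label $y$. Draw $x=(u,v)$ from $\rho_\alpha$, where
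$$\alpha=(\sigma_Ac_{a^*},\ \sigma_Bc_{b^*})/\sqrt n.$$
The input to the net is $(u,v,1)$.

*The two nets.* The first layer of $\theta^A$ has $n$ units computing $G(u_l)$ and $h-n$ units equal to $1$. Let $\xi_l$ be the dropout factors. Let $t_0$ be the average of the constant units after dropout, and let
$$t_a=\frac1{\sigma_A\sqrt n}\sum_{l=1}^nc_{al}\,\xi_l\,G(u_l).$$
These are linear functions of the first layer's output, with second moments bounded as $n\to\infty$. By Lemma 7, the remaining layers can compute
$$\sum_{a=1}^{2m}y_a\,\frac{\phi(t_a-\lambda t_0)-\phi(t_a-\sqrt\lambda\,t_0)}{\sqrt\lambda-\lambda}\tag{3}$$
with mean squared error $o(1)$ under dropout. Since $t_0\to1$ in $L^2$, we may put $t_0=1$. Each fraction is then a ramp that rises from $0$ to $1$ on $[\lambda,\sqrt\lambda]$.

Given $a^*$, the $u_l$ are independent, with densities $1+\alpha_lg+O(1/n)$ relative to the Gaussian. Since the codewords are orthogonal and have zero sum,
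$$\mathbb Et_a=\langle G,g\rangle\mathbf 1[a=a^*]+o(1),\qquad\operatorname{Cov}(t_a,t_b)=V\,\mathbf 1[a=b]+o(1),$$
where, for $p_1\le p_1^A$,
$$V=\frac{(1-p_1)^{-1}-(\mathbb EG)^2}{\sigma_A^2}\le\frac{\lambda^3}{2\log m}.$$
By Lyapunov's central limit theorem, the $t_a$ converge jointly to independent Gaussians. This holds along every convergent sequence of rates, so the resulting bounds are uniform in $p\le p^A$.

In the limit, $\Pr[t_{a^*}<\sqrt\lambda]=O(1/\log m)$. For $a\ne a^*$, the Gaussian tail bound gives $\Pr[t_a>\lambda]\le m^{-1/\lambda}$. The number of such indices with a nonzero ramp thus has second moment at most $\zeta+\zeta^2$, where $\zeta=2m^{1-1/\lambda}\to0$.

With $t_0=1$, expression (3) is bounded and continuous. Its limiting mean squared distance from $y$ is therefore small for large $m$, uniformly over our choices of $\tau$. Define $\theta^B$ in the same way from $v$. This proves part 1 for the distribution.

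*The barrier.* For any net, let $P$ project onto the row space of $W$, the first $2n$ columns of its first matrix. Its output is a function of $Px$. Let $T=\{l:P_{ll}>\lambda\}$, and let $T_u,T_v$ be the parts of $T$ belonging to $u$ and $v$.

Since $1-P_{ll}=\inf_w\|e_l-W^\top w\|^2$, the condition $l\in T$ is open in the weights. Therefore
$$\mathcal G_A=\{|T_u|>\lambda^4q_An\},\qquad\mathcal G_B=\{|T_v|>\lambda^4q_Bn\}$$
are open sets. They contain $\theta^A$ and $\theta^B$ respectively. They are disjoint for large $h$, because $\lambda|T|\le\operatorname{tr}P\le h$ and $h/n\to1$. Every path between the two nets thus visits a point outside both sets.

Consider such a point. By Lemma 3, replacing each $\alpha$ by $D_T\alpha$ changes the law of $Px$ by an arbitrarily small amount in TV. After this replacement, the density of $x$ given $y$ is a product of two averages. By Lemma 4, each is arbitrarily close to $1$ in $L^1$. The laws of $Px$ given $y=1$ and given $y=-1$ are therefore within $\epsilon$ in TV, and the error is at least $(1-\epsilon)/2$.

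Lemma 8 converts the distribution into a finite dataset. ∎

## C Proofs for the middle layers

**Proof of Lemma 5.** Decreasing $\kappa$ if necessary, assume $\kappa\le\min_a\|R_a\|$, so that $H=0$ is $\kappa$-blind. Fix $R=R_a$ and put $\Psi(x)=\psi(Rx)$.

We first show that $\partial_e\Psi\ne0$ almost everywhere whenever $w=Re\ne0$. With $z=Rx$,
$$\partial_e\Psi=2\,\frac{(z^\top w)(\mathbf 1^\top z)-\|z\|^2(\mathbf 1^\top w)}{(\mathbf 1^\top z)^3}.$$
Suppose the numerator vanishes on the whole range of $R$. As the rank is at least two, the range contains a nonzero $z$ with $\mathbf 1^\top z=0$, which forces $\mathbf 1^\top w=0$. Then $(z^\top w)(\mathbf 1^\top z)$ vanishes on the range, while its second factor does not vanish identically. So $w$ is orthogonal to the range, a contradiction. The numerator is thus a nonzero polynomial in $x$.

Next let $g\in L^1(\Omega)$, and let $\omega$ be bounded and periodic with mean zero. We claim that
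$$\Phi_K(e)=\int_{e^\perp}\Big|\int g(x+se)\,\omega(K\Psi(x+se))\,ds\Big|\,dx\ \longrightarrow\ 0\tag{4}$$
as $K\to\infty$, uniformly over unit vectors with $\|Re\|\ge\kappa$.

By compactness, it suffices to treat sequences $K_n\to\infty$ and $e_n\to e$. Replacing $g$ by $\tilde g$ changes $\Phi$ by at most $\|\omega\|_\infty\|g-\tilde g\|_1$. So we may assume that $g$ is smooth, with compact support in $\Omega\cap\{\partial_e\Psi\ne0\}$. For large $n$, $|\partial_{e_n}\Psi|$ is bounded below on this support. Integrating by parts on each line, with a bounded primitive of $\omega$, gives $\Phi_{K_n}(e_n)=O(1/K_n)$. This proves (4).

Now put $\omega_y(t)=3\cdot\mathbf 1[y\cos t\ge1/2]$, which has mean one. Let $g_{0,y}$ be the density of $\mu_y$, and define
$$g_{a,y}(x)=g_{a-1,y}(x)\,\omega_y(K_a\psi(R_ax)).$$
If $He=0$, then $H$ factors through the projection along $e$. Apply (4) with $g=g_{a-1,y}$ and $\omega=\omega_y-1$. We can choose $K_1,K_2,\dots$ successively so that the image of $g_{a,y}-g_{a-1,y}$ under every $\kappa$-blind $H$ has total variation norm at most $\eta'/r$, for both $y$.

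The images of $g_{r,y}$ and $g_{0,y}$ then differ by at most $\eta'$. Taking $H=0$ shows that $g_{r,y}$ has mass within $\eta'$ of one. Choose $\eta'$ small, and normalize $g_{r,y}$ to obtain $\nu_y$. ∎

We turn to Theorem 4. It suffices to achieve fitting tolerance $O(\epsilon)$ for small $\epsilon$. Put $\ell=j-1$. We take a large odd integer $h$, and then a much larger integer $N$. Set
$$k=\begin{cases}(h+1)/2&\text{if }p_j^A<1/2,\\ h&\text{otherwise,}\end{cases}\qquad h_j=h,\qquad h_i=(2N)^{j-i}\quad(1\le i\le\ell).$$
Inputs have the form $x=(\bar x,x_0)\in\mathbb R^{h_1}\times\mathbb R$.

### C.1 The first $j$ layers

Divide each layer $i\le\ell$ into blocks of size $N$. Start with $A_1=[\,I\mid0\,]$. For $2\le i\le\ell$, assign two blocks of layer $i-1$ to each unit of layer $i$, using each block once. The pre-activation of a unit is the mean of its first block minus the mean of its second.

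Let $A_j=CU$, where $C\in\mathbb R^{h\times k}$ and $U\in\mathbb R^{k\times h_\ell}$ are given by
$$C_{sa}=\frac{\gamma_s^{a-1}}{k\,h\,h_\ell},\qquad U_{al}=(\gamma'_l)^{a-1}.$$
The sequences $\gamma_s$ and $\gamma'_l$ are strictly increasing, and so close to $1$ that all entries of $hh_\ell\,CU$ are within $1/h$ of $1$. These are Vandermonde matrices, so any $k$ rows of $C$ are independent, as are any $k$ columns of $U$. By Cauchy–Binet, all $2\times2$ minors of $CU$ are positive. Every column of $U$ has norm at least one.

**Routes and patterns.** A *route* is a tuple $T=(T_1,\dots,T_\ell)$ with $T_i\subseteq[h_i]$ and $|T_i|\ge2h$. For matrices $M=(M_1,\dots,M_\ell)$, write
$$B_T(M)=D_{T_\ell}M_\ell\cdots D_{T_1}M_1,\qquad B_T=B_T(A_1,\dots,A_\ell).$$
A *pattern* is a route $I$ that contains at least a quarter of every block. By a Chernoff bound, a uniformly random tuple of subsets is a pattern with probability $1-o(1)$ as $N\to\infty$. A route $T$ is *far from* $I$ if $|I_i\setminus T_i|\ge2h$ for some $i$.

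Each pattern $I$ is the set of active units at some input $x_I=(\bar x_I,0)$. To see this, prescribe the pre-activations from the top down. Inactive units get $-1$, and active units in layer $\ell$ get $h_\ell/|I_\ell|$. If a unit has been given the value $t$, give equal values to the active units within each of its blocks, so that the two block means are $1+\phi(t)$ and $1+\phi(-t)$. All pre-activations then have absolute value in $[1,8^\ell]$, and the output of layer $\ell$ has mean one.

**The effect of dropout.** Apply dropout at $x_I$, with rates $p^A|_J$ for any $J$ allowed in part 2 of the theorem. Let $T_i$ be the set of units in layer $i$ that are active and kept. Let $S$ be the set kept in layer $j$, and let $z$ be the output of layer $j$ after dropout. Call the outcome

- *intact* if $T=I$ and $|S|\ge k$;
- *damaged* if $T$ is a route far from $I$ and $|S|\ge\max(2,h-k+1)$.

For large $h$ and $N$, uniformly in $I$,
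$$\Pr[\text{intact or damaged}]>1-\epsilon^2,\qquad\mathbb E(\|z\|_1-1)^2<\epsilon^2.\tag{5}$$

Indeed, each block mean averages over $N$ independent dropout factors. By induction on the layer, every pre-activation in layers $1,\dots,\ell$ changes by $O(N^{-1/2})$ in $L^2$. So with probability $1-o(1)$, each of these layers keeps at least $2h$ units with pre-activation above $1/2$.

If $J$ contains a layer $i\le\ell$, then with probability $1-o(1)$ at least $2h$ units of $I_i$ are dropped. Otherwise $T=I$.

If $p_j^A<1/2$, then $|S|\ge k$ with probability tending to one as $h\to\infty$. If $p_j^A\ge1/2$, either $j\notin J$ and $S=[h]$, or $J$ contains a lower layer and we need only $|S|\ge2$.

Finally, up to a factor $1+O(1/h)$, $\|z\|_1$ is the mean dropout factor in layer $j$ times the mean output of layer $\ell$. These are independent and tend to one in $L^2$. This proves (5).

**General position.** We now perturb the points $\bar x_I$ and the matrices $A_1,\dots,A_\ell$, keeping the last column of $A_1$ zero. A small enough perturbation preserves the active sets at the $x_I$. It preserves (5), because there are finitely many masks and we left a margin of $1/2$. It also preserves the following open condition.

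- **(G0)** The first $h_1$ columns of $A_1$ form an invertible matrix. For $2\le i\le\ell$, $A_i$ has no zero column, and its columns in $I_{i-1}$ form a matrix of full row rank for every pattern $I$.

We can further arrange the following, for all routes $T,T'$ and patterns $I,I'$.

- **(G1)** For $i\le\ell$, neither $A_iD_{T_{i-1}}\cdots D_{T_1}A_1x_I$ nor $UD_{T_\ell}A_\ell\cdots D_{T_{i+1}}A_{i+1}$ has a zero entry. For $i=\ell$ the latter matrix is $U$.
- **(G2)** $UB_T$ has rank $k$. If $T$ is far from $I$, the rows of $UB_I$ and $UB_T$ together have rank $2k$.
- **(G3)** If $(I,T)\ne(I',T')$, every $2\times2$ minor of $[\,CUB_Tx_I\mid CUB_{T'}x_{I'}\,]$ is nonzero.

These conditions ask that finitely many polynomials not vanish. It is enough to find a separate witness for each. For (G1), set all the variables to one.

For the others, call a choice of one coordinate of $\bar x$ and one unit in each layer up to $\ell$ a *thread*. Given disjoint threads, put weight one along them and zero elsewhere. Then $B_T$ sends the start of a thread to its end if the thread lies in $T$, and to zero otherwise.

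For (G2), $k$ threads in $T$ give rank $k$. If $T$ is far from $I$, take $k$ threads in $I$ passing through $I_i\setminus T_i$, and $k$ more in $T$. The resulting $2k\times2k$ matrix is block triangular, with invertible submatrices of $U$ on its diagonal.

For (G3), take disjoint threads $\pi\subseteq T$ and $\pi'\subseteq T'$. If $I\ne I'$, let $x_I$ feed only $\pi$ and $x_{I'}$ feed only $\pi'$. If $I=I'$, we may assume $T'\not\subseteq T$. Choose $\pi'\not\subseteq T$ and feed both threads. In both cases the minor equals, up to sign, a $2\times2$ minor of $CU$.

**Clusters and readers.** For each intact or damaged outcome $(T,S)$ that occurs at $x_I$, call $R=D_SCUB_T$ a *reader* of $I$. Its rank is $\min(|S|,k)\ge2$. For an intact reader, $D_SC$ is injective. For a damaged reader, (G2) gives
$$\operatorname{rank}\begin{bmatrix}UB_I\\R\end{bmatrix}=k+\min(|S|,k)\ge h+1.\tag{6}$$

Let $\mu_{I,y}$ be uniform on the *cluster*
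$$\{x:\ \|\bar x-\bar x_I\|<r_0,\ \ 1<yx_0<1+\epsilon\}.$$
Choose $r_0$ small enough that two properties hold.

First, each mask that gives a reader at $x_I$ gives the same route throughout the two closed clusters of $I$, with nonzero pre-activations in layers $1,\dots,\ell$. This is possible by (G1). For such a mask, $z$ is a positive multiple of $Rx$.

Second, the images of the closed clusters under $x\mapsto Rx/\|Rx\|_1$ are disjoint for different pairs $(I,R)$. Different sets $S$ give different supports, and (G3) handles equal sets $S$.

Finally, draw $I$ as follows. With probability $1/17$ it is the full pattern $I^*$, in which all units are active. Otherwise it is a uniformly random pattern.

### C.2 The barrier

**Lemma 6.** *There are $\kappa>0$ and an open set $\mathcal G$ of nets, defined by their first $j$ matrices only, with the following properties.*

*The set $\mathcal G$ contains every net beginning with $A_1,\dots,A_j$. It contains no net whose first matrix has rank one, and no net with a non-live hidden unit below layer $j$. For every net on its boundary:*

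1. *on the clusters of $I$, the pre-activation of layer $j$ is a linear function $H_Ix$;*
2. *the laws of $H_Ix$ under $\mu_{I,+}$ and $\mu_{I,-}$ are within $1/100$ in TV;*
3. *with probability at least $1/18$ over $I$, the map $H_I$ is $\kappa$-blind for the readers of $I$.*

**Proof.** Let $\delta>0$ be small. Constants denoted $c$ do not depend on $\delta$. Let $\mathcal M$ consist of the tuples $M=(M_1,\dots,M_\ell)$ whose rows have the same norms as the corresponding rows of $A_1,\dots,A_\ell$. Write $\|M-A\|=\max_{i\le\ell}\|M_i-A_i\|$. For small $\delta$, every $M$ with $\|M-A\|\le\delta^2$ satisfies (G0) and has active sets $I$ on the clusters of $I$.

A net $(W_1,\dots,W_d)$ belongs to $\mathcal G$ if there are $M\in\mathcal M$ and positive diagonal matrices $\Lambda_i$, with $\Lambda_0$ the identity, such that
$$W_i\Lambda_{i-1}=\Lambda_iM_i\quad(1\le i\le\ell),\tag{7}$$
$$\|M-A\|<\delta^2,\qquad\|Uw\|<\delta\ \text{ for all unit }w\in\ker(W_j\Lambda_\ell).\tag{8}$$
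When the rows are nonzero, (7) determines $M$ and the $\Lambda_i$ continuously. The maximum of $\|Uw\|$ over unit kernel vectors is upper semicontinuous. Hence $\mathcal G$ is open.

Since $\ker CU=\ker U$, the set contains the nets beginning with $A_1,\dots,A_j$. By (G0), a net in $\mathcal G$ has $\operatorname{rank}W_1=h_1$ and no zero column in $W_2,\dots,W_\ell$. It has none in $W_j$ either, as the columns of $U$ have norm at least one.

Take a boundary point and a sequence in $\mathcal G$ converging to it. By (7) and induction, the $\Lambda_i$ are bounded along the sequence. Passing to a subsequence, we obtain (7) at the boundary point, with $\Lambda_i\ge0$ and $\|M-A\|\le\delta^2$.

*Parts 1 and 2.* Homogeneity of the ReLU gives part 1, with
$$H_I=W_j\Lambda_\ell B_I(M).$$
Write $M_1x=M'(\bar x+bx_0)$, where $M'$ is invertible and $\|b\|\le c\delta^2$. Then $H_Ix$ is a function of $\bar x+bx_0$. For either label, the law of this vector is a mixture of translates of the uniform law on a ball of radius $r_0$, by distances at most $2c\delta^2$. This gives part 2 for small $\delta$.

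*Damaged readers.* Let $s_*>0$ be the least $(h+1)$-st singular value among the matrices in (6). Consider first a net in $\mathcal G$. Its map $H_I$ has $h$ rows, so its kernel contains a unit vector $e$ with
$$\|UB_Ie\|^2+\|Re\|^2\ge s_*^2.$$
The vector $B_I(M)e$ lies in $\ker(W_j\Lambda_\ell)$. So (8) gives $\|UB_Ie\|\le c\delta\le s_*/2$, and hence $\|Re\|\ge s_*/2$. Taking limits, the same conclusion holds on the boundary, for every $I$ and every damaged reader.

*Intact readers.* Since $D_SC$ is injective, it remains to find, with probability at least $1/18$ over $I$, a unit vector $e\in\ker H_I$ with $\|UB_Ie\|$ bounded below uniformly on the boundary.

The boundary point is not in $\mathcal G$. We claim that one of the following holds:

- (a) $\|Uw\|\ge\delta$ for some unit $w\in\ker(W_j\Lambda_\ell)$;
- (b) $\|M-A\|=\delta^2$.

The only other possibility is a zero diagonal entry in some $\Lambda_i$. If $i<\ell$, then (7) and (G0) force one in $\Lambda_{i+1}$ too. So $\Lambda_\ell$ has one, and (a) holds with $w$ a coordinate vector.

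In case (a) we use the full pattern, which has probability at least $1/17$. By (G0) there is $e$ with $B_{I^*}(M)e=w$ and $\|e\|\le c$. Then $H_{I^*}e=0$ and
$$\|UB_{I^*}e\|\ge\delta-c\delta^2\ge\delta/2.$$
Normalizing $e$ finishes this case.

In case (b), define
$$\Delta_I(M)=\max\{\|UB_Ie\|:\ B_I(M)e=0,\ \|e\|=1\}.$$
We show that $\Delta_I(M)>0$ for a fraction at least $1/16-o(1)$ of the patterns, where $o(1)$ refers to $N\to\infty$ and does not depend on $M$.

Let $i$ be the first index with $M_i\ne A_i$, and let row $l$ differ. The two versions of this row are close and have equal norms, so they are not parallel. Some two columns witness this.

Draw a uniformly random tuple of subsets $I$, and let $I_0$ consist of all input coordinates. With probability at least $1/4-o(1)$, the set $I_{i-1}$ contains both columns and every layer other than $i$ satisfies the condition for a pattern. Fix such a choice of the layers other than $i$.

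Let $m_s$ and $a_s$ be the rows of $M_i$ and $A_i$ restricted to $I_{i-1}$. The $m_s$ are independent, by (G0). Extend them to a basis of $\mathbb R^{I_{i-1}}$. Since $a_l$ is not a multiple of $m_l$, some vector $w$ of the dual basis, other than the one dual to $m_l$, has $a_l^\top w\ne0$. The vector $M_iw$ has at most one nonzero coordinate $l'$, and $l'\ne l$.

By (G0), there is $e$ with $D_{I_{i-1}}A_{i-1}\cdots D_{I_1}A_1e=w$. If $l'\notin I_i$, or if there is no such coordinate, then $B_I(M)e=0$. On the other hand, the first coordinate of $UB_Ie$ is
$$\sum_{s\in I_i}g_s\,a_s^\top w,$$
where the $g_s$ do not depend on $I_i$ and are nonzero by (G1). Toggling whether $l\in I_i$ changes this sum. So for at least a quarter of all sets $I_i$, we have both $B_I(M)e=0$ and $UB_Ie\ne0$. Discarding the tuples that are not patterns leaves a fraction $1/16-o(1)$.

Under our distribution on patterns, $\Delta_I(M)>0$ thus has probability at least $\frac{16}{17}(\frac1{16}-o(1))\ge\frac1{18}$.

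By (G0), $B_I(M)$ has constant rank $|I_\ell|$, so $\Delta_I$ is continuous in $M$. The function
$$M\mapsto\max_{\mathcal I:\ \Pr[I\in\mathcal I]\ge1/18}\ \min_{I\in\mathcal I}\Delta_I(M)$$
is therefore continuous and positive on the compact set $\{M\in\mathcal M:\|M-A\|=\delta^2\}$. It has a positive minimum. As $\ker B_I(M)\subseteq\ker H_I$, this proves part 3. ∎

### C.3 Proof of Theorem 4

*The data.* For each pattern $I$, apply Lemma 5 to $\mu_{I,\pm}$ and the readers of $I$, with $\eta=1/100$ and with $\kappa$ from Lemma 6. This gives frequencies $K_{I,R}$ and measures $\nu_{I,y}$. Draw $I$ as above, draw an independent uniform label $y$, and draw $x$ from $\nu_{I,y}$. The data are linearly separable, since $yx_0>1$.

*The net $\theta^A$.* Define a function $\chi$ on the simplex in $\mathbb R^h$ as follows. On the normalized image of the closed clusters of $I$ under a reader $R$, let $\chi$ be $2\cos(K_{I,R}\psi)$ clipped to $[-1,1]$. These images are disjoint compact sets, so $\chi$ extends continuously to the simplex with $|\chi|\le1$.

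By universal approximation (Leshno et al., 1993), a ReLU net $F$ with one hidden layer approximates $\chi$ uniformly within $\epsilon$. It needs no biases, since $\mathbf 1^\top z=1$ on the simplex.

By homogeneity and part 1 of Lemma 5,
$$\big|F(z)-y\|z\|_1\big|\le\epsilon\|z\|_1$$
for intact and damaged outcomes. For all outcomes, $|F(z)|\le(1+\epsilon)\|z\|_1$. With (5), this gives $\mathbb E(F(z)-y)^2=O(\epsilon^2)$.

There is at least one hidden layer above $j$, so Lemma 7 implements $F$ robustly in layers $j+1,\dots,d-1$. This defines $\theta^A$ and proves part 2.

*The net $\theta^B$.* Apply Lemma 7 to $x_0=\phi(x_0)-\phi(-x_0)$, using all hidden layers. The widths required depend only on $d$, $p^B$ and $\epsilon$, so we may assume that ours are large enough. Since $|x_0-y|\le\epsilon$, part 1 follows.

*The barrier.* We have $\theta^A\in\mathcal G$. The first matrix of $\theta^B$ has rank one, so all the other endpoints in part 3 lie outside $\mathcal G$. Each path in question therefore meets the boundary of $\mathcal G$.

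At that point, $H_I$ is $\kappa$-blind with probability at least $1/18$. For such $I$, Lemmas 5 and 6 show that the laws of $H_Ix$ given the two labels are within $3/100$ in TV. The output is a function of $H_Ix$, so the error is at least
$$\frac1{18}\cdot\frac{1-0.03}2>\frac1{40}.$$
Lemma 8 gives a finite dataset. ∎

## D Tools

**Lemma 7 (Replication).** *Let $F$ be a ReLU net without biases, with one hidden layer and one output. Fix $r\ge1$, $\bar p<1$ and $\epsilon>0$. For all sufficiently large widths there is a net with $r$ hidden layers whose output $\hat F$, under dropout at any rates at most $\bar p$, satisfies $\mathbb E(\hat F(z)-F(z))^2\le\epsilon^2\|z\|^2$ for all $z$.*

**Proof.** Add layers using $t=\phi(t)-\phi(-t)$. Replace each unit by $s$ copies, dividing its outgoing weights by $s$, and set any unused units to zero. Dropout now multiplies each original unit by an independent factor of mean one and variance at most $\bar p/((1-\bar p)s)$. Induction over the layers bounds the mean squared change of the output by $O(\|z\|^2/s)$. ∎

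**Lemma 8 (Finite samples).** *Fix an architecture, two nets, $\bar p<1$, $\eta>0$, and a distribution with labels $\pm1$ and $\mathbb E\|x\|^2<\infty$. With high probability, a large independent sample preserves, to within $\eta$, both the error of every net in the architecture and the mean squared errors of the two nets at all rates at most $\bar p$.*

**Proof.** A fixed ReLU architecture has finite VC dimension (Bartlett et al., 2019), so the errors converge uniformly. By homogeneity, the dropout output of a fixed net is $\prod_i(1-p_i)^{-1}$ times one of finitely many functions of $x$. Its mean squared errors are therefore combinations of finitely many moments, with bounded coefficients. The law of large numbers applies to these moments. ∎

**Standard facts.** Let $x,x'$ be jointly Gaussian standard vectors with cross-covariance $tP$, where $P$ is an orthogonal projection and $0\le t\le1$. For smooth $\Phi$ with the relevant derivatives bounded, Gaussian interpolation and the Poincaré inequality state that
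$$\frac d{dt}\mathbb E\Phi=\sum_{l,l'}P_{ll'}\,\mathbb E\,\partial_{x_l}\partial_{x'_{l'}}\Phi,\qquad\operatorname{Var}\Phi\le2\,\mathbb E\|\nabla\Phi\|^2.$$
Mehler's formula gives $\mathbb E\,g(x_l)g(x'_{l'})=\sum_r\hat g_r^2(tP_{ll'})^r$. Schur's inequality states that if $X$ and $Y$ are positive semidefinite, then so is $X\circ Y$, and $\|X\circ Y\|\le\|Y\|\max_lX_{ll}$.
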